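# One Checkpoint and Linear Memory Suffice for Local Planning in $q^\pi$-realizable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a planner has to remember when it has local access to a simulator of a discounted Markov decision process and $d$ features represent the action-values of all stationary policies up to an error $\varepsilon$. The known planners maintain a core set, which takes $\tilde O(d)$ saved simulator states and at least $d^2$ numbers. We show that the core set can be dispensed with. Our planner stores $O(d)$ numbers of logarithmic bit length, holds one saved state at a time, and runs in polynomial time. It returns a policy that is greedy for a single linear function and has suboptimality $\tilde O(d^{5/2}H^5(\varepsilon+\omega))$, where $H$ is the effective horizon and $\omega>0$ is an accuracy parameter. The memory bound is optimal up to a logarithmic factor. The planner explores by repeatedly distilling an approximate centroid of a convex set of relaxed occupancy measures into one softmax policy. We prove that this loses almost nothing on the states where actions matter, although the transitions need not be linear. We also show that any stationary policy can be compressed into a greedy one at a loss of $O(H(\varepsilon+\omega))$, which answers a question of Weisz, György, Kozuno and Szepesvári (2022).

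## 1 Introduction

A linear value function has $d$ parameters, and stochastic gradient descent fits it with $O(d)$ memory. Algorithms that provably explore with $d$ features typically store far more: a $d\times d$ design matrix, a list of past policies, or a collection of saved states. Some learning problems do require quadratic memory unless the number of samples is exponential (Raz, 2016). This paper asks whether planning with linear action-values is one of them.

We work in the setting of Weisz et al. (2022). The planner seeks a policy that is near-optimal at the initial state $s_0$ of a $\gamma$-discounted Markov decision process (MDP) with $A$ actions and effective horizon $H=1/(1-\gamma)$. It has *local access* to a simulator. It may read the features of the current state, take an action (a *query*), return to $s_0$, save the current state as a *checkpoint*, or restore a checkpoint. We count the planner's memory, including its output, and the number of checkpoints held at one time. Both must be counted: a checkpoint reproduces feature vectors, so $d$ checkpoints can hide a $d\times d$ matrix.

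**Definition 1.1** ($q^\pi$-realizability). Let $\varphi$ map state-action pairs to the unit ball of $\mathbb R^d$, and let $B\ge1$. The approximation error of $\varphi$ is
$$\varepsilon=\sup_\pi\ \inf_{\|\theta\|\le B}\ \sup_{s,a}\,|q^\pi(s,a)-\langle\varphi(s,a),\theta\rangle|,$$
where $\pi$ ranges over deterministic stationary policies.

Planners for this setting are built around a *core set* of $\tilde O(d)$ state-action pairs with informative features. Lattimore et al. (2020) compute it from the whole feature map, and Yin et al. (2022) grow it under local access. The planner CAPI-Qpi-Plan of Weisz et al. (2022) attains suboptimality $\tilde O(\sqrt dH\varepsilon)$, the best possible with polynomially many queries, using $\tilde O(d^2H)$ memory for both the planner and its output. Its authors ask whether the memory overhead is necessary, and whether the output can be compressed into a greedy policy. We know of no earlier planner for this setting with subquadratic memory.

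Our planner, CD-Plan (Algorithm 3), needs no core set. A policy is *greedy* for $\theta$ if it maximizes $\langle\varphi(s,a),\theta\rangle$ over $a$ in every state.

**Theorem 1.2.** For any $\omega\in(0,\tfrac12]$ and $\delta\in(0,1)$, with probability at least $1-\delta$, CD-Plan returns $\theta\in\mathbb R^d$ whose greedy policy $\pi$ satisfies
$$v^\star(s_0)-v^\pi(s_0)=\tilde O\big(d^{5/2}H^5(\varepsilon+\omega)\big).$$
The hidden factor is polylogarithmic in $HB/\omega$, and the planner does not need to know $\varepsilon$.

**Theorem 1.3** (Memory and computational cost). CD-Plan runs in time $T=\mathrm{poly}(d,A,H,B,1/\omega,\log(1/\delta))$, uses $O(d\log T)$ bits of memory, and holds one checkpoint at a time.

Thus, when $\varepsilon=0$, any accuracy can be reached in polynomial time with the memory of a constant number of parameter vectors. The last step of the planner is useful on its own.

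**Theorem 1.4** (Policy compression). Given a way to execute a stationary policy $\pi$, one can find, with probability at least $7/8$, a greedy policy whose value at $s_0$ is at least $v^\pi(s_0)-16H(\varepsilon+\omega)$. This takes $O(d)$ additional numbers, one checkpoint and $\mathrm{poly}(A,H,B,1/\omega)$ queries.

Applied to the output of CAPI-Qpi-Plan, this keeps the optimal order of suboptimality and reduces the policy to $d$ numbers. A counting argument shows that the memory in Theorem 1.3 is optimal up to the logarithm.

**Proposition 1.5** (Memory lower bound). Let $\varepsilon=0$, $A=H=2$ and $B=\sqrt d$. A planner whose final memory contents specify a $\tfrac18$-optimal policy with probability at least $\tfrac12$ on every such MDP uses $\Omega(d)$ bits.

The saving has a price (Table 1). Our error amplification exceeds the optimal $\sqrt dH$ by a polynomial factor. Our query cost is a polynomial of large degree that involves $A$ and $B$, whereas that of CAPI-Qpi-Plan is independent of $A$ and polylogarithmic in $B$.

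**Table 1.** Planners with local access, with $\omega=\varepsilon$. Logarithmic factors are omitted.

| Algorithm | Memory | Checkpoints | Suboptimality | Query cost |
|---|---|---|---|---|
| Confident MC-LSPI (Yin et al., 2022) | $d^2$ | $d$ | $\sqrt dH^2\varepsilon$ | $d^2H^4/\varepsilon^2$ |
| Confident MC-Politex (Yin et al., 2022) | $\ge d^2$ | $d$ | $\sqrt dH\varepsilon$ | $dH^5/\varepsilon^4$ |
| CAPI-Qpi-Plan (Weisz et al., 2022) | $d^2H$ | $d$ | $\sqrt dH\varepsilon$ | $dH^4/\varepsilon^2$ |
| CD-Plan (this work) | $d$ | $1$ | $d^{5/2}H^5\varepsilon$ | polynomial |

Our method, *Centroid Distillation*, keeps a single softmax policy, the *explorer*. In each round it considers all policies whose state distributions the explorer dominates, and replaces the explorer by an imitation of their centroid. A nonnegative affine function on a convex body in $\mathbb R^d$ attains at least a $1/(d+1)$ fraction of its maximum at the centroid. So the domination constant is reset to $O(d)$ in every round, however large it was before.

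The transitions need not be linear in the features, which raises two difficulties. First, imitation does not preserve state distributions. We show that it preserves them when each state is weighted by how much its action matters (Lemmas 3.2 and 4.1). Second, the values of exploration rewards are not linear, so regression cannot optimize them. We optimize over a convex relaxation instead, for which one checkpoint suffices (Lemma 4.2). A core set appears only in the analysis.

The idea of ignoring states where actions hardly matter is due to Weisz et al. (2023). They use it for computationally inefficient online learning with a finite horizon; see Mhammedi (2024) for an oracle-efficient method and Ke et al. (2026) for deterministic dynamics. Their argument changes policies between stages. Definition 1.1 does not permit this, and Lemma 3.2 is our substitute. Under stronger assumptions, Zanette and Wainwright (2022) explore with $\tilde O(d^3H^2)$ storage, while the policy-cover methods of Agarwal et al. (2020) and Fan (2026) keep design matrices and lists of policies.

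We also borrow several tools. Our relaxation is a capped version of the linear program of Bas-Serrano et al. (2021). Neu and Okolo (2023) use that program to obtain a single softmax policy, given a core set and Bellman closedness. Moulin et al. (2025) show that matching features suffices to imitate a policy's value under $q^\pi$-realizability. Log-concave exploration distributions appear in linear bandits (Hazan and Karnin, 2016), and Frank–Wolfe steps on occupancy measures in Hazan et al. (2019). We smooth a convex body for sampling as in Brosse et al. (2017), and Theorem 1.4 uses the reduction of Ross et al. (2011).

Section 2 fixes notation. Section 3 analyzes Centroid Distillation with an ideal exploration step, and Section 4 implements that step and proves Theorem 1.2. The remaining proofs are in the appendices.

## 2 Notation and preliminaries

The state space $\mathcal S$ is finite, and no bound depends on its size. Rewards lie in $[0,1]$ and have means $r(s,a)$. We write $(Pv)(s,a)=\sum_{s'}P(s'|s,a)v(s')$. Policies are stationary and may randomize, and $U$ is the uniform policy. For a function $h$ of state-action pairs, $h(s,\pi)=\sum_a\pi(a|s)h(s,a)$. Let $P_\pi$ be the transition matrix of $\pi$, and let
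$$T_\pi v=r(\cdot,\pi)+\gamma P_\pi v,\qquad G_\pi=(I-\gamma P_\pi)^{-1}.$$
Then $v^\pi$ is the fixed point of $T_\pi$ and $q^\pi=r+\gamma Pv^\pi$. An optimal policy is denoted by $\pi^\star$.

Measures are nonnegative vectors, $|x|$ is the total mass of $x$, and inequalities between vectors are pointwise. For a measure $x$ on states, $(x\circ\pi)(s,a)=x(s)\pi(a|s)$. For a measure $m$ on pairs, $\bar m$ is its state marginal and $\Phi^\top m=\sum_{s,a}m(s,a)\varphi(s,a)$. With $\delta_{s_0}$ the point mass at $s_0$, put
$$b=(1-\gamma)\delta_{s_0},\qquad \rho^\pi=G_\pi^\top b,\qquad m^\pi=\rho^\pi\circ\pi,\qquad \nu_m=b+\gamma P^\top m .$$
The occupancy measure $\rho^\pi$ is a distribution with $\rho^\pi\ge b$ and $\nu_{m^\pi}=\rho^\pi$. It is sampled by running $\pi$ from $s_0$ for a *geometric time*, which equals $t\ge0$ with probability $(1-\gamma)\gamma^t$.

For every measure $m$, policy $\pi$ and function $f:\mathcal S\to\mathbb R$,
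$$\langle\nu_m-\rho^\pi,f\rangle=\langle m-\nu_m\circ\pi,\ \gamma PG_\pi f\rangle,\tag{1}$$
$$\langle m,r\rangle-v^\pi(s_0)/H=\langle m-\nu_m\circ\pi,\ q^\pi\rangle.\tag{2}$$
Both follow from $\langle m,\gamma Pu\rangle=\langle\nu_m-b,u\rangle$, with $u=G_\pi f$ and $u=v^\pi$ respectively. For $m=m^\sigma$ they are the performance difference lemma (Kakade and Langford, 2002).

The softmax policy with parameter $w$ is $\pi_w(a|s)\propto\exp\langle\varphi(s,a),w\rangle$, and $\rho_w=\rho^{\pi_w}$. Replacing $\varphi$ by $(1,\varphi)/2$ and $B$ by $2B$, we assume that $d\ge2$ and that the first feature always equals $1/2$.

The next fact is known (Dadashi et al., 2019); Appendix A recalls the proof.

**Lemma 2.1.** Every $v^\pi$ is a convex combination of values of deterministic policies. Hence every $q^\pi$ is uniformly within $\varepsilon$ of $\langle\varphi,\theta_\pi\rangle$ for some $\|\theta_\pi\|\le B$.

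## 3 Centroid Distillation

We first identify the functions of the state whose expectations the features control.

**Definition 3.1** (Test functions). For a policy $\sigma$, let $\mathrm{gap}^\sigma(s)=\max_aq^\sigma(s,a)-\min_aq^\sigma(s,a)$. Let $\mathcal T$ be the set of functions $f$ with $0\le f\le\mathrm{gap}^\sigma$ for some $\sigma$. For $x\in\mathbb R^{\mathcal S}$, let $\|x\|_{\mathcal T}=\sup_{f\in\mathcal T}|\langle x,f\rangle|$.

Test functions are bounded by $H$, and $\mathcal T$ is closed under multiplication by indicators. The next lemma expresses the value of an artificial reward, under an arbitrary policy, through values of the true reward.

**Lemma 3.2.** Let $\sigma,\pi$ be policies and $\eta>0$. Suppose that $0\le f\le2\eta$ and that $f$ vanishes outside $E=\{\mathrm{gap}^\sigma>\eta\}$. Then $G_\pi f=8H^2(v^{\sigma_1}-v^{\sigma_0})$ for some policies $\sigma_0,\sigma_1$.

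*Proof.* Put $\kappa=\eta/(4H)$ and $u=G_\pi f/(8H^2)$, so that $0\le u\le\kappa$. Partition $E$ into $E_+$, where $\max_aq^\sigma-v^\sigma>\eta/2$, and the remainder $E_-$, where $v^\sigma-\min_aq^\sigma>\eta/2$. Define
$$\Psi v=\begin{cases}T_\sigma v\pm\kappa&\text{on }E_\pm,\\ \operatorname{median}\{T_\sigma v-\kappa,\ T_\pi v,\ T_\sigma v+\kappa\}&\text{outside }E.\end{cases}$$
This is a $\gamma$-contraction in the maximum norm and is within $\kappa$ of $T_\sigma$. Its fixed point $v_0$ therefore satisfies $\|v_0-v^\sigma\|_\infty\le H\kappa$.

Let $v$ be either $v_0$ or $v_0+u$, and let $q=r+\gamma Pv$. It suffices to show $\min_aq(s,a)\le v(s)\le\max_aq(s,a)$ for every $s$, since then $v=T_{\sigma'}v$ for some randomized policy $\sigma'$. From $v_0\le v\le v_0+\kappa$ we get, at every state,
$$v_0=T_\sigma v_0+\kappa\ \Rightarrow\ v\ge T_\sigma v,\qquad v_0=T_\sigma v_0-\kappa\ \Rightarrow\ v\le T_\sigma v.\tag{3}$$

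Outside $E$ we have $u=\gamma P_\pi u$, so $v-T_\pi v=v_0-T_\pi v_0$. If this difference is zero, we are done. If it is negative, the median is the upper endpoint, and (3) gives $T_\sigma v\le v\le T_\pi v$. If it is positive, the same reasoning gives $T_\pi v\le v\le T_\sigma v$.

On $E_+$, (3) gives the lower bound. Since $\eta/2=2H\kappa$ and $\gamma H=H-1$,
$$v\le v^\sigma+(H+1)\kappa\le\max_aq^\sigma-\gamma H\kappa\le\max_aq.$$
On $E_-$, (3) gives the upper bound. Since $\gamma(H+1)\le H$,
$$v\ge v^\sigma-H\kappa\ge\min_aq^\sigma+H\kappa\ge\min_aq.\qquad\square$$

From now on let
$$N=8H^2\lceil\log_2(H/\omega)\rceil,\qquad \varepsilon'=2N(\varepsilon+\omega).$$

**Corollary 3.3.** Let $f\in\mathcal T$, let $\pi$ be a policy, and let $h=\gamma PG_\pi f$.

(a) There is a $\theta$ with $\|\theta\|\le2NB$ and $\|h-\langle\varphi,\theta\rangle\|_\infty\le\varepsilon'$.

(b) If $x\ge0$ and $|x|\le1$, then $\sum_sx(s)\big(\max_ah(s,a)-\min_ah(s,a)\big)\le2N\|x\|_{\mathcal T}+H\omega$.

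*Proof.* Split $f$ into $f\mathbf 1\{f\le\omega\}$ and the $\lceil\log_2(H/\omega)\rceil$ pieces $f\mathbf 1\{2^k\omega<f\le2^{k+1}\omega\}$, $k\ge0$. Applying Lemma 3.2 with $\eta=2^k\omega$ to each of the latter gives
$$h=8H^2\sum_k\big(q^{\sigma_{k,1}}-q^{\sigma_{k,0}}\big)+h_0,\qquad 0\le h_0\le H\omega.$$
Part (b) is immediate, and (a) follows from Lemma 2.1. $\square$

In particular, test functions see a measure $m$ only through the $d$-dimensional vector
$$y(m)=\sum_{s,a}m(s,a)\Big(\varphi(s,a)-\gamma\sum_{s'}P(s'|s,a)\varphi(s',U)\Big),\qquad \|y(m)\|\le2|m|.$$
To see this, take $\pi=U$ in Corollary 3.3 and call the resulting parameter $\theta_f$. Since $G_Uf=f+h(\cdot,U)$, we have $\gamma Pf=h-\gamma Ph(\cdot,U)$. Hence, for all $f\in\mathcal T$ and $m\ge0$,
$$\big|\langle\nu_m-b,f\rangle-\langle y(m),\theta_f\rangle\big|\le2\varepsilon'|m|.\tag{4}$$

Next we specify which policies an explorer covers. Let $\mu_w=G_U^\top\rho_w/H$. This is the law of the state reached by running $\pi_w$ and then $U$, each for an independent geometric time. Put $M=H/\omega$ and $C=2AHM$.

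**Definition 3.4.** A policy $\pi$ is *covered* by $w$ if $\rho^\pi\le C\mu_w$.

The policy $U$ is always covered, because $\rho^U=G_U^\top b\le H\mu_w$. Any other policy becomes covered after a change on states that the explorer rarely visits.

**Lemma 3.5** (Capping). For every $\pi$ and $w$ there are a policy $\pi'$ covered by $w$ and a set $E$ with $\rho_w(E)\le1/M$ such that $\pi'=\pi$ outside $E$.

*Proof.* For $\lambda\in[0,1]^{\mathcal S}$ let $\pi^\lambda=\lambda\pi+(1-\lambda)U$, with occupancy measure $\rho^\lambda$. The map
$$\lambda\mapsto\mathrm{clip}_{[0,1]}(\lambda+M\rho_w-\lambda\rho^\lambda)$$
is continuous, so it has a fixed point $\lambda$ by Brouwer's theorem. At this point $\lambda\rho^\lambda\le M\rho_w$, with equality on $E=\{\lambda<1\}$. Thus $\rho_w(E)\le1/M$. Since $P_\pi\le AP_U$ entrywise,
$$\rho^\lambda\le b+\gamma AMP_U^\top\rho_w+\gamma P_U^\top\rho^\lambda.$$
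Using $b\le\rho_w$ and $\gamma G_U^\top P_U^\top\le G_U^\top$, we get $\rho^\lambda\le(1+AM)G_U^\top\rho_w\le C\mu_w$. Take $\pi'=\pi^\lambda$. $\square$

### 3.1 Guarantee with an ideal exploration step

Centroid Distillation starts from $w_0=0$, computes $w_{j+1}$ from $w_j$, and then forgets $w_j$. We require the following of each round.

**Definition 3.6.** A round $w\to w'$ is *good* if, for every $\pi$ covered by $w$ and every $f\in\mathcal T$,
$$\langle\rho^\pi,f\rangle\le15d\,\big(\langle\rho_{w'},f\rangle+10\varepsilon'\big).$$

The constant $15d$ does not depend on $C$. Put $\Delta=165d\varepsilon'$. Since $H/M=\omega\le\varepsilon'$, a good round satisfies
$$\|\rho^\pi\mathbf 1_E\|_{\mathcal T}\le\Delta\quad\text{whenever $\pi$ is covered by $w$ and }\rho_{w'}(E)\le1/M.\tag{5}$$

**Lemma 3.7** (Little is forgotten). Suppose $w\to w'$ is good and $\pi$ is covered by $w$. Then some $\pi'$ covered by $w'$ satisfies
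$$\|\rho^\pi-\rho^{\pi'}\|_{\mathcal T}\le3N\Delta,\qquad |v^\pi(s_0)-v^{\pi'}(s_0)|\le H\Delta.$$

*Proof.* Obtain $\pi'$ and $E$ from Lemma 3.5 applied to $\pi$ and $w'$. Use (1) and (2) with the measure $m^\pi$ and the policy $\pi'$. Only states in $E$ contribute to their right-hand sides. By Corollary 3.3(b) and (5), the right-hand side of (1) has absolute value at most $2N\Delta+H\omega\le3N\Delta$. That of (2) has absolute value at most $\langle\rho^\pi\mathbf 1_E,\mathrm{gap}^{\pi'}\rangle\le\Delta$. $\square$

Let $J$ be the least positive integer with $2^J\ge\big(1+4JB^2/(d\omega^2)\big)^d$. Then $J=O(d\log(B/\omega))$.

**Theorem 3.8.** If the rounds $w_0\to\dots\to w_J$ are good, then $w_J$ covers a policy $\pi$ with
$$v^\star(s_0)-v^\pi(s_0)\le4HN\Delta J^{3/2}=\tilde O\big(d^{5/2}H^5(\varepsilon+\omega)\big).$$

*Proof.* For $0\le j<J$, apply Lemma 3.5 to $\pi^\star$ and $w_j$ to get a policy $\sigma_j$ and a set $E_j$. Put
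$$f_j=\mathrm{gap}^{\pi^\star}\mathbf 1_{E_j}\in\mathcal T,\qquad \theta_j=\theta_{f_j},\qquad y_j=y(m^{\sigma_j}).$$
We have $\langle b,f_j\rangle\le\langle\rho_{w_j},f_j\rangle\le\omega$. So (2) and (4) give
$$v^\star(s_0)-v^{\sigma_j}(s_0)\le H\langle\rho^{\sigma_j},f_j\rangle\le H\big(\langle y_j,\theta_j\rangle+3\varepsilon'\big).\tag{6}$$

Let $i<j$. Applying Lemma 3.7 to $\sigma_i$ a total of $j-1-i$ times gives a policy $\sigma$ covered by $w_{j-1}$ with $\|\rho^{\sigma_i}-\rho^\sigma\|_{\mathcal T}\le3N\Delta(J-1)$. By (5), $\langle\rho^\sigma,f_j\rangle\le\Delta$. Therefore $0\le\langle\rho^{\sigma_i}-b,f_j\rangle\le3N\Delta(J-1)+\Delta$, and (4) yields
$$|\langle y_i,\theta_j\rangle|\le3N\Delta J.$$
With $V_j=(\omega/B)^2I+\sum_{i<j}y_iy_i^\top$, it follows that
$$\theta_j^\top V_j\theta_j\le(2N\omega)^2+j(3N\Delta J)^2\le J(3N\Delta J)^2.$$

Some $j<J$ has $y_j^\top V_j^{-1}y_j\le1$. Otherwise the determinant would more than double at each step, so that
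$$2^J<\det V_J/\det V_0\le\big(1+4JB^2/(d\omega^2)\big)^d,$$
contrary to the choice of $J$. For this $j$, the Cauchy–Schwarz inequality gives $\langle y_j,\theta_j\rangle\le3N\Delta J^{3/2}$.

Finally, carry $\sigma_j$ forward to $w_J$ by Lemma 3.7, losing at most $JH\Delta$ in value. By (6), the resulting policy has suboptimality at most $H(3N\Delta J^{3/2}+3\varepsilon'+J\Delta)\le4HN\Delta J^{3/2}$. $\square$

## 4 Local access planning with one checkpoint

It remains to implement a good round and to find a near-best covered policy. Both are done over the following convex set.

A *flow* for $w$ is a pair $p=(m,n)$ of measures on state-action pairs with
$$\bar m\le C\mu_w,\qquad \bar n=\nu_m.$$
Its *residual* is $c(p)=\Phi^\top(n-m)$. The measure $m$ specifies which transitions are simulated, and $n$ specifies the actions chosen at the states where they arrive. The flows form a polytope $\mathcal F_w$. Each policy $\pi$ covered by $w$ gives a flow $(m^\pi,m^\pi)$ with zero residual.

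A flow with small residual need not come from a policy. However, imitation turns it into a policy that behaves alike on test functions. Define
$$L_n(w')=-\sum_{s,a}n(s,a)\log\pi_{w'}(a|s),\qquad \nabla L_n(w')=-\Phi^\top(n-\bar n\circ\pi_{w'}),$$
and fix
$$\zeta=\frac{\omega}{8HB},\qquad\beta=\frac{4d}{\zeta^2},\qquad\upsilon=\frac{\zeta}{2\beta}\le\zeta^2.$$

**Lemma 4.1** (Distillation). If a flow $p=(m,n)$ has $\|c(p)\|\le3\zeta$, then $|m|,|n|\le2$. If also $\|\nabla L_n(w')\|\le\zeta$, then
$$\|\nu_m-\rho_{w'}\|_{\mathcal T}\le\tfrac92\varepsilon',\qquad |\langle m,r\rangle-v^{\pi_{w'}}(s_0)/H|\le4\varepsilon+\omega/2.$$

*Proof.* The first coordinate of $c(p)$ is $(|n|-|m|)/2=(1-|m|)/(2H)$. Hence $|m|\le1+6H\zeta\le2$ and $|n|=1-\gamma+\gamma|m|\le2$. The vector $m-\nu_m\circ\pi_{w'}$ thus has $\ell_1$-norm at most $4$. Its image under $\Phi^\top$ is $-c(p)-\nabla L_n(w')$, which has norm at most $4\zeta$.

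By (1) and Corollary 3.3(a), the first quantity is at most $8NB\zeta+4\varepsilon'\le\frac92\varepsilon'$. By (2) and Lemma 2.1, the second is at most $4B\zeta+4\varepsilon$. $\square$

### 4.1 Projection oracle

A *signal* is a function $\xi(s,a,R,s')\in\mathbb R^d$ of a transition, with $\|\xi\|\le2$. We use two signals:
$$\xi_{\rm explore}=\varphi(s,a)-\gamma\varphi(s',U),\qquad \xi_{\rm exploit}=\zeta R\,e_1.$$
Let $y_\xi(m)=\sum_{s,a}m(s,a)\,\mathbb E[\xi\mid s,a]$, which equals $y(m)$ for the first signal. Put $z(p)=(y_\xi(m),c(p))\in\mathbb R^{2d}$. The set $Z=z(\mathcal F_w)$ is compact and convex. For a *target* $\tau\in\mathbb R^d$, let $z^\circ(\tau)$ be the point of $Z$ nearest to $(\tau,0)$, and let $y^\circ(\tau)$ be its first $d$ coordinates.

A linear function on $\mathcal F_w$ can be maximized one state at a time. Algorithm 1 uses this to approximate $z^\circ(\tau)$ by stochastic Frank–Wolfe steps. It stores only running averages.

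---

**Algorithm 1:** Project$(w,\xi,\tau,w')$

Set $z\leftarrow0$ and $g\leftarrow0$. For $t=1,\dots,T_1$:

1. Set $(\ell,\ell')\leftarrow(\tau,0)-z$. Let $a(s)$ denote the greedy action for $\ell'$, and let $V(s)=\langle\varphi(s,a(s)),\ell'\rangle$.
2. Draw $S\sim\mu_w$ and save it as the checkpoint.
3. For each action $a$ in turn, use $T_0$ transitions from $(S,a)$ to estimate
$$D(S,a)=\mathbb E\big[\langle\ell,\xi\rangle+\gamma V(S')\mid S,a\big]-\langle\varphi(S,a),\ell'\rangle.$$
 Keep only the largest estimate and its action $\hat a$. Set $\chi\leftarrow C$ if that estimate is positive, and $\chi\leftarrow0$ otherwise.
4. Draw a fresh transition $(R,S')$ from $(S,\hat a)$. Let
$$\hat m=\chi\,\delta_{(S,\hat a)},\qquad \hat n=(1-\gamma)\delta_{(s_0,a(s_0))}+\gamma\chi\,\delta_{(S',a(S'))}.$$
5. Compute $\hat z=\big(\chi\,\xi(S,\hat a,R,S'),\ \Phi^\top(\hat n-\hat m)\big)$ and $\hat g=\nabla L_{\hat n}(w')$.
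6. Set $z\leftarrow z+(\hat z-z)/t$ and $g\leftarrow g+(\hat g-g)/t$.

Return $(z,g)$.

---

**Lemma 4.2.** For suitable $T_0,T_1$ polynomial in $A,C,1/\upsilon$ and $\|\tau\|$, there is a flow $p_\tau=(m_\tau,n_\tau)\in\mathcal F_w$, not depending on $w'$, such that the output of Project satisfies
$$\mathbb Ez=z(p_\tau),\qquad \mathbb Eg=\nabla L_{n_\tau}(w'),\qquad \|g\|\le2C,\qquad \mathbb E\|z-z^\circ(\tau)\|^2\le\upsilon^2.$$

The proof is in Appendix B. By Jensen's inequality, $\|z(p_\tau)-z^\circ(\tau)\|\le\upsilon$.

### 4.2 Sampling the targets

In this subsection $\xi=\xi_{\rm explore}$. We approximate a centroid by averaging over random targets. Let $\tau_\infty$ have density proportional to $e^{-W}$, where
$$W(\tau)=\tfrac\beta2\operatorname{dist}((\tau,0),Z)^2+\tfrac12\|\tau\|^2,\qquad \nabla W(\tau)=\beta(\tau-y^\circ(\tau))+\tau.$$
The function $W$ is $1$-strongly convex and $(\beta+1)$-smooth. If $\pi$ is covered by $w$, then $(y(m^\pi),0)\in Z$, so $W(y(m^\pi))\le2$.

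**Lemma 4.3.** We have $\mathbb E\operatorname{dist}((\tau_\infty,0),Z)\le\zeta$ and $\mathbb E\|\tau_\infty\|^2\le4d$. Moreover, for every $\pi$ covered by $w$ and every $\theta\in\mathbb R^d$,
$$\langle y(m^\pi),\theta\rangle\le15d\ \mathbb E|\langle\tau_\infty,\theta\rangle|.$$

*Proof.* Write $\tau=\tau_\infty$ and $y=y(m^\pi)$. For a locally Lipschitz vector field $X$ that grows polynomially along with its derivative, integration by parts gives $\mathbb E\operatorname{div}X=\mathbb E\langle\nabla W,X\rangle$. By convexity,
$$\langle\nabla W(\tau),y-\tau\rangle\le W(y)-W(\tau)\le2-W(\tau).$$
Taking $X=y-\tau$ with $\pi=U$ gives $\mathbb EW\le d+2\le2d$. This proves the first two claims.

For $\theta\ne0$, let $\alpha=\mathbb E|\langle\tau,\theta\rangle|$ and $\psi(\tau)=(\langle\tau,\theta\rangle+2\alpha)_+$. The field $X=(y-\tau)\psi$ satisfies
$$\operatorname{div}X=-(d+1)\psi+(\langle y,\theta\rangle+2\alpha)\mathbf 1\{\psi>0\},\qquad\langle\nabla W,X\rangle\le2\psi.$$
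Therefore $(\langle y,\theta\rangle+2\alpha)\,\mathbb P(\psi>0)\le(d+3)\,\mathbb E\psi\le3(d+3)\alpha$. Markov's inequality gives $\mathbb P(\psi>0)\ge1/2$, and $6(d+3)\le15d$ for $d\ge2$. $\square$

The routine Target$(w)$ starts at $\tau=0$ and makes $T_2$ Langevin steps
$$\tau\leftarrow\tau-\eta_0\big(\beta(\tau-\hat y)+\tau\big)+\sqrt{2\eta_0}\,\mathcal N(0,I).$$
Here $\hat y$ consists of the first $d$ coordinates of the vector $z$ returned by a fresh call to Project at $\tau$. The next lemma is proved in Appendix C.

**Lemma 4.4.** For suitable $T_2$ and $1/\eta_0$ polynomial in $d$ and $1/\zeta$, the output $\tau$ of Target can be coupled with $\tau_\infty$ so that $\mathbb E\|\tau-\tau_\infty\|\le\zeta$.

### 4.3 Main algorithm

Algorithm 2 fits a softmax policy to the mean flow by stochastic gradient descent. Let $T_3=\lceil(8(J+1)C^2(\log A+2)/\zeta^2)^2\rceil$.

---

**Algorithm 2:** Distill$(w,\text{mode})$

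Set $w'\leftarrow0$ and draw $k$ uniformly from $\{0,\dots,T_3-1\}$. Repeat $k$ times:

1. Set $\tau\leftarrow\text{Target}(w)$ in mode *explore*, and $\tau\leftarrow\zeta e_1$ in mode *exploit*.
2. Set $(z,g)\leftarrow\text{Project}(w,\xi_{\rm mode},\tau,w')$.
3. Set $w'\leftarrow w'-g/(C\sqrt{T_3})$.

Return $w'$.

---

**Algorithm 3:** CD-Plan

Repeat the following run $\lceil\log_2(2/\delta)\rceil$ times:

1. Set $w\leftarrow0$. Then, $J$ times, set $w\leftarrow\text{Distill}(w,\textit{explore})$.
2. Set $w\leftarrow\text{Distill}(w,\textit{exploit})$.
3. Compress $\pi_w$ into a greedy policy with parameter $\theta$ (Theorem 1.4).
4. Estimate the value of this policy by rollouts. Keep $\theta$ if its estimate is the best so far.

Return the parameter that was kept.

---

Fix a call to Distill, and let $p=(m,n)=\mathbb E_\tau\,p_\tau$. By convexity, $p\in\mathcal F_w$. The next lemma is proved in Appendix C.

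**Lemma 4.5.** With probability at least $1-1/(8(J+1))$, the output of Distill satisfies $\|\nabla L_n(w')\|\le\zeta$.

Call the event in Lemma 4.5 *success*.

**Lemma 4.6.** A successful call in mode *explore* is a good round.

*Proof.* Lemmas 4.2–4.4 give
$$\mathbb E\|z(p_\tau)-(\tau,0)\|\le\upsilon+\mathbb E\operatorname{dist}((\tau,0),Z)\le3\zeta.$$
Hence $\|c(p)\|\le3\zeta$, so Lemma 4.1 applies. Also $\mathbb E\|y(m_\tau)-\tau_\infty\|\le4\zeta$.

Let $f\in\mathcal T$. Since $\langle\nu_{m_\tau}-b,f\rangle\ge0$, (4) gives
$$|\langle y(m_\tau),\theta_f\rangle|\le\langle\nu_{m_\tau}-b,f\rangle+2\varepsilon'|m_\tau|.$$
Take expectations over $\tau$ and use $|m|\le2$, $4\zeta\|\theta_f\|\le\varepsilon'/2$ and Lemma 4.1:
$$\mathbb E|\langle\tau_\infty,\theta_f\rangle|\le\langle\nu_m-b,f\rangle+\tfrac92\varepsilon'\le\langle\rho_{w'}-b,f\rangle+9\varepsilon'.$$
For any $\pi$ covered by $w$, (4) and Lemma 4.3 now give
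$$\langle\rho^\pi-b,f\rangle\le\langle y(m^\pi),\theta_f\rangle+2\varepsilon'\le15d\big(\langle\rho_{w'}-b,f\rangle+10\varepsilon'\big).$$
Since $\langle b,f\rangle\ge0$, this implies the inequality in Definition 3.6. $\square$

**Lemma 4.7.** After a successful call in mode *exploit*, every $\pi$ covered by $w$ satisfies $v^{\pi_{w'}}(s_0)\ge v^\pi(s_0)-4H(\varepsilon+\omega)$.

*Proof.* The flow of $\pi$ shows that $Z$ contains $(\zeta\langle m^\pi,r\rangle e_1,0)$, where $\langle m^\pi,r\rangle=v^\pi(s_0)/H\in[0,1]$. By Lemma 4.2,
$$\|z(p)-(\zeta e_1,0)\|\le\zeta\big(1-\langle m^\pi,r\rangle\big)+\zeta^2.$$
Hence $\|c(p)\|\le2\zeta$. The first coordinate gives $\langle m,r\rangle\ge\langle m^\pi,r\rangle-\zeta$. Now apply the second bound of Lemma 4.1. $\square$

*Proof of Theorem 1.2.* In one run, all $J+1$ calls to Distill and the compression succeed with probability at least $3/4$. On this event, Lemma 4.6, Theorem 3.8, Lemma 4.7 and Theorem 1.4 bound the suboptimality of the greedy policy by
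$$4HN\Delta J^{3/2}+20H(\varepsilon+\omega).$$
Bounding the running time and the precision reduces the success probability to no less than $1/2$ (Appendix E). So some run succeeds with probability at least $1-\delta/2$. By Hoeffding's inequality, polynomially many truncated rollouts estimate the values of all runs within $\omega$, with probability at least $1-\delta/2$. The selection therefore adds at most $2\omega$. $\square$

## 5 Conclusions and future work

Under $q^\pi$-realizability, polynomial-time local planning needs neither a core set nor a design matrix. One checkpoint and $O(d)$ numbers suffice, the error remains linear in $\varepsilon$, and the output is a greedy policy.

Three questions remain open.

- **Amplification.** We do not know whether linear memory is compatible with the optimal amplification $\sqrt dH$. A centroid can shrink a signal by a factor of $d$, so our method is unlikely to reach it.
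- **Query cost.** We do not know whether linear memory allows a query cost that is independent of $A$ and polylogarithmic in $B$.
- **The last checkpoint.** Exploration uses the checkpoint only to score actions in Project and then sample the chosen transition afresh. The scores are not linear in the features, so regression does not directly replace this step. Removing it would give online learning under $q^\pi$-realizability in linear memory.

## Appendix A: Proof of Lemma 2.1

Fix a state $s$, and let $\pi_a$ play $a$ in $s$ and follow $\pi$ elsewhere. Under $\pi_a$ started at $s$, let $x_a$ be the expected discounted reward before the first return to $s$, and let $\gamma_a\le\gamma$ be the expected discount at that return. Then
$$v^{\pi_a}(s)=\frac{x_a}{1-\gamma_a},\qquad v^\pi(s)=\frac{\sum_a\pi(a|s)x_a}{\sum_a\pi(a|s)(1-\gamma_a)}.$$
So $v^\pi(s)$ is a convex combination of the $v^{\pi_a}(s)$. At any other state, the value of each of these policies is the same affine function of its value at $s$. The same convex combination therefore works at all states.

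Induction on the number of states at which $\pi$ randomizes proves the first claim. The second follows because $q^\pi$ is affine in $v^\pi$ and the infimum in Definition 1.1 is attained. $\square$

## Appendix B: Proof of Lemma 4.2

Condition on the past before iteration $t$, and let $p_t=(m_t,n_t)$ be the conditional mean of $(\hat m,\hat n)$. Since $S\sim\mu_w$, we have $\bar m_t\le C\mu_w$. Since the transition in step 4 is fresh, $\bar n_t=\nu_{m_t}$. So $p_t\in\mathcal F_w$, and $\hat z$ and $\hat g$ have conditional means $z(p_t)$ and $\nabla L_{n_t}(w')$.

Let $p_\tau=T_1^{-1}\sum_t\mathbb Ep_t$. The parameter $w'$ enters only $\hat g$, so $p_\tau$ does not depend on it. Because $|\hat m|,|\hat n|\le C$, we have $\|\hat z\|\le3C$ and $\|\hat g\|\le2C$. This proves all claims but the last.

Any flow $p=(m,n)$ satisfies $\langle\Phi^\top n,\ell'\rangle\le\langle\nu_m,V\rangle$. Therefore
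$$\langle(\ell,\ell'),z(p)\rangle\le\langle b,V\rangle+\langle m,D\rangle\le\langle b,V\rangle+C\,\mathbb E_{S\sim\mu_w}\big(\max_aD(S,a)\big)_+.$$
For $p=p_t$ the first inequality is an equality. The second has slack at most $2C\,\mathbb E\max_a|\hat D(S,a)-D(S,a)|$, where $\hat D$ denotes the estimates. The terms averaged in $\hat D$ are bounded by $3(\|\tau\|+3C)$ in absolute value. So the slack is at most
$$e=6AC(\|\tau\|+3C)/\sqrt{T_0}.$$
In particular, $\langle(\ell,\ell'),z(p_t)\rangle\ge\langle(\ell,\ell'),z^\circ\rangle-e$, where $z^\circ=z^\circ(\tau)$.

Let $z_t$ be the value of $z$ after iteration $t$. Put $F(z)=\|z-(\tau,0)\|^2$ and $h_t=\mathbb EF(z_t)-F(z^\circ)$. Expanding the square,
$$F(z_t)\le F(z_{t-1})-\tfrac2t\langle(\ell,\ell'),\hat z-z_{t-1}\rangle+36C^2/t^2.$$
By convexity, $2\langle(\ell,\ell'),z^\circ-z_{t-1}\rangle\ge F(z_{t-1})-F(z^\circ)$. Taking expectations gives
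$$t\,h_t\le(t-1)h_{t-1}+2e+36C^2/t.\tag{7}$$
Thus $h_{T_1}\le2e+36C^2(1+\log T_1)/T_1$, which is at most $\upsilon^2$ for polynomial $T_0,T_1$. Finally,
$$\mathbb E\|z_{T_1}-z^\circ\|^2=h_{T_1}-2\langle\mathbb Ez_{T_1}-z^\circ,\ z^\circ-(\tau,0)\rangle\le h_{T_1},$$
because $\mathbb Ez_{T_1}\in Z$ and $z^\circ$ is the projection of $(\tau,0)$ onto $Z$. $\square$

## Appendix C: Proofs of Lemmas 4.4 and 4.5

*Proof of Lemma 4.4.* We use the following consequence of Theorem 1 of Dalalyan and Karagulyan (2019). Let $W$ be $1$-strongly convex and $\Lambda$-smooth on $\mathbb R^d$, and let $\eta_0\le1/\Lambda$. Start the chain $\tau\leftarrow\tau-\eta_0\nabla W(\tau)+\sqrt{2\eta_0}\,\mathcal N(0,I)$ at $0$. After $k$ steps, its $2$-Wasserstein distance from $\tau_\infty$ is at most
$$(1-\eta_0)^k\big(\mathbb E\|\tau_\infty\|^2\big)^{1/2}+2\Lambda\sqrt{\eta_0d}.$$
Take $\Lambda=\beta+1$, $\eta_0=\zeta^2/(64\Lambda^2d)$ and $T_2=\lceil\eta_0^{-1}\log(8\sqrt d/\zeta)\rceil$. By Lemma 4.3, the distance after $T_2$ steps is at most $\zeta/2$.

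Now run this exact chain and Target with the same Gaussian vectors, and let $e_k$ be their expected distance after $k$ steps. The exact gradient step is a $(1-\eta_0)$-contraction, so Lemma 4.2 gives
$$e_{k+1}\le(1-\eta_0)e_k+\eta_0\beta\upsilon.\tag{8}$$
Hence $e_k\le\beta\upsilon=\zeta/2$ for all $k$. $\square$

*Proof of Lemma 4.5.* We follow Ghadimi and Lan (2013). The targets are independent and identically distributed. So by Lemma 4.2, each $g$ is an unbiased estimate of $\nabla L_n(w')$ with norm at most $2C$. The Hessian of $L_n$ is an $\bar n$-weighted sum of feature covariances, so $L_n$ is $C$-smooth. Also $L_n\ge0$ and $L_n(0)\le C\log A$. With step size $\eta_1=1/(C\sqrt{T_3})$,
$$\mathbb EL_n(w'_{k+1})\le\mathbb EL_n(w'_k)-\eta_1\,\mathbb E\|\nabla L_n(w'_k)\|^2+2C^3\eta_1^2.\tag{9}$$
Summing over $k<T_3$ shows that a uniformly chosen iterate satisfies
$$\mathbb E\|\nabla L_n(w')\|^2\le\frac{C^2(\log A+2)}{\sqrt{T_3}}\le\frac{\zeta^2}{8(J+1)}.$$
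Markov's inequality completes the proof. $\square$

## Appendix D: Proof of Theorem 1.4

Set $K=\lceil4B^2/\omega^2\rceil$, $\eta_2=B/\sqrt K$ and $\theta_0=0$. In step $k$, let $\sigma_k$ be greedy for $\theta_k$. Draw $S_k\sim\rho^{\sigma_k}$ and save it as the checkpoint.

For each action $a$, estimate $q^\pi(S_k,a)$ by the mean $\hat q_k(a)$ of $\lceil32A^2H^2/\omega^2\rceil$ rollouts. A rollout takes $a$, follows $\pi$ for a geometric time, and returns the undiscounted sum of rewards. It is unbiased and has second moment at most $2H^2$. Hence
$$\mathbb E\max_a|\hat q_k(a)-q^\pi(S_k,a)|\le\omega/4.$$

Obtain $\theta_{k+1}$ by a subgradient step of size $\eta_2$ on the convex, $1$-Lipschitz loss
$$l_k(\theta)=\max_a|\langle\varphi(S_k,a),\theta\rangle-\hat q_k(a)|.$$
This requires storing only a running maximum over the actions. We have
$$\|\theta_{k+1}-\theta_\pi\|^2\le\|\theta_k-\theta_\pi\|^2-2\eta_2\big(l_k(\theta_k)-l_k(\theta_\pi)\big)+\eta_2^2,\tag{10}$$
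so the average of $l_k(\theta_k)-l_k(\theta_\pi)$ over $k<K$ is at most $B/\sqrt K\le\omega/2$.

Define
$$X_k=\sum_s\rho^{\sigma_k}(s)\max_a|\langle\varphi(s,a),\theta_k\rangle-q^\pi(s,a)|.$$
Since $\mathbb El_k(\theta_\pi)\le\varepsilon+\omega/4$ and $\mathbb EX_k\le\mathbb El_k(\theta_k)+\omega/4$, the average of $\mathbb EX_k$ is at most $\varepsilon+\omega$. Because $\sigma_k$ is greedy for $\theta_k$, (2) gives $v^\pi(s_0)-v^{\sigma_k}(s_0)\le2HX_k$. Stop at a uniformly chosen $k<K$ and return $\theta_k$. By Markov's inequality, $X_k\le8(\varepsilon+\omega)$ with probability at least $7/8$. $\square$

## Appendix E: Implementation and proof of Theorem 1.3

In this appendix, "polynomial" refers to $d,A,H,B$ and $1/\omega$.

**Storage.** The routines are nested to constant depth. Each holds a constant number of vectors of dimension at most $2d$, together with scalars and counters. Maxima, softmax averages and softmax samples are computed by passes over the actions. The measures $\hat m$ and $\hat n$ are never stored: the contribution of each atom is accumulated while the simulator is at its state. Only step 2 of Project and the compression step save a state, and each overwrites the previous checkpoint.

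**Time.** Every loop has polynomial length, except for geometric rollouts and the loop of length $T_0$, which is quadratic in $1+\|\tau\|$. In Target we have $\|\hat y\|\le2C$ and $\eta_0(\beta+1)\le1$. One step therefore increases $\|\tau\|$ by at most $2C$ plus twice the norm of a standard Gaussian vector. So the running time of a run, and the largest magnitude that it stores, have polynomial expectations. We abort a run if either exceeds a fixed polynomial. By Markov's inequality, this can be made to happen with probability at most $1/8$. An aborted run proposes $\theta=0$.

**Precision.** Round all arithmetic, features and rewards to multiples of $2^{-k}$. The analysis uses the computed iterates only through the averages in Lemma 4.2 and the one-step inequalities (7)–(10). Rounding changes each iterate, each gradient and the value attained by each maximization by at most a polynomial times $2^{-k}$. It thus adds an error of that size to each of these relations. The pairs $p_t$ remain flows whichever actions are selected, and they remain independent of $w'$. Polynomially many such errors accumulate, so a logarithmic $k$ preserves all the bounds after a constant-factor increase in the loop lengths.

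With logarithmically many bits, each discrete random choice can be simulated within any inverse-polynomial total variation. Each Gaussian coordinate can be simulated within $2^{-k}$, outside an event of inverse-polynomial probability. A union bound limits the total probability of a discrepancy to $1/8$.

A run therefore succeeds with probability at least $3/4-1/8-1/8=1/2$. Repetition and selection add one stored vector and $O(\log T)$ bits of counters and scalars. The total memory is $O(d\log T)$ bits. $\square$

## Appendix F: Proof of Proposition 1.5

Let $k=\lfloor(d-1)/2\rfloor$, $\gamma=1/2$ and $x\in\{0,1\}^k$. From $s_0$, both actions give reward zero and lead to a uniformly random state among $s_1,\dots,s_k$. In $s_i$, action $x_i$ gives reward one and the other action gives zero. Both then lead to an absorbing state without reward.

Assign one basis vector to $s_0$, one to each pair $(s_i,a)$, and the zero vector to the absorbing state. These features do not depend on $x$, and they give $\varepsilon=0$ with $B=\sqrt d$.

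A policy is $\tfrac18$-optimal exactly when $k^{-1}\sum_i\pi(x_i|s_i)\ge3/4$. For a fixed policy and a uniformly random $x$, this has probability at most $e^{-k/8}$ by Hoeffding's inequality. A planner with $j$ bits has at most $2^j$ possible outputs. Its success probability, averaged over $x$, is therefore at most $2^je^{-k/8}$. For this to reach $1/2$, we need $j\ge k/(8\log2)-1$. $\square$
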